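# A short proof of unbiasedness for principal weighted support vector machines

Claude

*Autonomous unpublished manuscript*

## Summary

The principal weighted support vector machine of Shin et al. (2017) rests on the theorem that its population normal vector lies in the central subspace. We prove this theorem in one display, from the orthogonality of a residual. Jensen's inequality, the variance decomposition and the separate strictness argument of the usual proof are not needed. The same display settles the nonlinear case. As a secondary result, the elementary inequality behind it gives a self-contained proof of a corrected Bahadur representation.

*Some key words:* Bahadur representation; Central subspace; Hinge loss; Linearity condition.

## 1. Introduction

A class label often depends on many predictors through only a few of their linear combinations. For $X\in\mathbb R^p$ and $Y\in\{-1,+1\}$, sufficient dimension reduction expresses this as

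$$Y\perp\!\!\!\perp X\mid B^{\mathrm T}X, \tag{1}$$

where $B$ is a $p\times k$ matrix. As is customary, we take $\mathrm{span}(B)$ to be the smallest subspace with this property, the central subspace $\mathcal S_{Y|X}$. The nonlinear version (Cook, 2007) allows a general function $\phi:\mathbb R^p\to\mathbb R^k$:

$$Y\perp\!\!\!\perp X\mid \phi(X). \tag{2}$$

Many methods find directions in $\mathcal S_{Y|X}$ by minimizing a convex risk, an idea due to Li & Duan (1989) and developed by Cook & Li (2002). Li et al. (2011) combined the hinge loss with a variance penalty. Shin et al. (2017) added class weights, so that a binary response can reveal several directions. Their main result, Theorem 1, says that the population solution is unbiased, that is, it lies in $\mathcal S_{Y|X}$.

The simplest earlier proof known to us has four steps. It bounds the loss by the conditional Jensen inequality, and bounds the penalty by the law of total variance. It then recognizes a conditional mean as a competing linear predictor. Finally, it shows that a conditional variance is positive for vectors outside $\mathcal S_{Y|X}$, which makes the comparison strict. Li et al. (2011, § 3) describe the type of argument they use as standard, and Lee (2023, Theorem 1) writes out these steps for matrix predictors. Our comparison is with that version; we have not consulted the online supplements of Li et al. (2011) and Shin et al. (2017).

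In this article we keep the third step, which belongs to Li & Duan (1989), and replace the other three by one calculation. With $|s|_+=\max(s,0)$, the only inequality it uses is

$$|s+t|_+\geqslant |s|_+ + t\,I(s>0), \tag{3}$$

which holds because the right-hand side is either $s+t$ or $0$. This is the familiar supporting line of the hinge, and supporting lines also underlie Jensen's inequality. The saving comes from applying (3) before any conditioning: the loss and the penalty then share a single cross term, and that term has mean zero. All proofs are in the Appendix.

## 2. Linear principal weighted support vector machine

### 2·1. *Population level*

Let $\Sigma=\mathrm{cov}(X)$ be finite, and fix $\lambda>0$ and $\pi\in(0,1)$. Put $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. The method centres the predictor, and centring affects neither (1) nor the linearity condition below, so we take $E(X)=0$. The criterion is then

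$$\Lambda_\pi(\alpha,\beta)=\beta^{\mathrm T}\Sigma\beta+\lambda E\{w_\pi(Y)|1-Y(\alpha+\beta^{\mathrm T}X)|_+\}. \tag{4}$$

The following is Theorem 1 of Shin et al. (2017).

**THEOREM 1.** *Let (1) hold, with $\Sigma$ nonsingular and $E(X\mid B^{\mathrm T}X)$ linear in $B^{\mathrm T}X$. For each $\pi\in(0,1)$, every minimizer $(\alpha,\beta)$ of (4) satisfies $\beta\in\mathcal S_{Y|X}$.*

Nonsingularity is implicit in the original statement. Adding a null vector of $\Sigma$ to $\beta$ leaves (4) unchanged, so otherwise the minimizing slope is not well defined. It is used only in the last line of the proof. For singular $\Sigma$, the proof shows that $\beta^{\mathrm T}X=b^{\mathrm T}X$ almost surely for some $b\in\mathcal S_{Y|X}$. No density is required, and the intercept need not be unique.

### 2·2. *Large-sample properties*

Inequality (3) also gives a short route to the Bahadur representation. Theorem 1 does not depend on this subsection.

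Let $p\geqslant2$, and let $Z_i=(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $Z=(X,Y)$. Given estimators $\hat\mu$ and $\hat\Sigma$ of the mean and covariance, with $\hat\Sigma$ symmetric and nonnegative definite, let $\hat\theta=(\hat\alpha,\hat\beta^{\mathrm T})^{\mathrm T}$ be a measurable minimizer of

$$\beta^{\mathrm T}\hat\Sigma\beta+\frac\lambda n\sum_{i=1}^n w_\pi(Y_i)\,|1-Y_i\{\alpha+\beta^{\mathrm T}(X_i-\hat\mu)\}|_+ . \tag{5}$$

Let $\theta_0=(\alpha_0,\beta_0^{\mathrm T})^{\mathrm T}$ minimize (4), and write $\tilde X=(1,X^{\mathrm T})^{\mathrm T}$ and $U=\beta_0^{\mathrm T}X$. We impose two conditions on each $V=\delta^{\mathrm T}X$ with $\delta\notin\mathrm{span}(\beta_0)$.

*Assumption* 1. Given $(V,Y)$, the variable $U$ has a density $f(u\mid V,Y)$, and $q(u)=E(\tilde X\mid U=u,V,Y)f(u\mid V,Y)$ is continuous in $u$.

*Assumption* 2. There is a function $c$ such that $\|q(u)\|\leqslant c(V,Y)$ for all $u$ and $E\{(1+|V|)c(V,Y)\}<\infty$.

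These correspond to Assumptions 4 and 5 of Shin et al. (2017), with the factor $1+|V|$ added for dominated convergence. Define

$$D(Z)=(0,2\beta_0^{\mathrm T}\Sigma)^{\mathrm T}-\lambda w_\pi(Y)Y\tilde X\,I(Y\theta_0^{\mathrm T}\tilde X<1),$$

$$H=2\,\mathrm{diag}(0,\Sigma)+\lambda\sum_{y=\pm1}\mathrm{pr}(Y=y)\,w_\pi(y)\,K_y(y-\alpha_0).$$

Here $K_y(u)$ is the continuous version of $f_{U|Y}(u\mid y)E(\tilde X\tilde X^{\mathrm T}\mid U=u,Y=y)$, whose existence is shown in the proof.

**THEOREM 2.** *Let Assumptions 1 and 2 hold, let $H$ be nonsingular, and let $\hat\mu$ and $\hat\Sigma-\Sigma$ be $O_{\mathrm p}(n^{-1/2})$. Then*

$$n^{1/2}(\hat\theta-\theta_0)=-n^{-1/2}H^{-1}\sum_{i=1}^nD(Z_i)+\Delta_n+o_{\mathrm p}(1),$$

*where*

$$\Delta_n=n^{1/2}\begin{pmatrix}\beta_0^{\mathrm T}\hat\mu\\0\end{pmatrix}-n^{1/2}H^{-1}\begin{pmatrix}0\\2(\hat\Sigma-\Sigma)\beta_0\end{pmatrix}.$$

If the true moments are used in (5), then $\Delta_n=0$. We then recover the formula in Theorem 3 of Shin et al. (2017), with the conditional expectation in their Hessian taken within the class $Y=y$.

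If the sample moments are used, Theorem 2 applies when $E(\|X\|^4)<\infty$, and $\Delta_n$ cannot be dropped. Up to $o_{\mathrm p}(1)$, its last $p$ coordinates are a nonsingular linear transformation of $n^{-1/2}\sum_i(X_iX_i^{\mathrm T}-\Sigma)\beta_0$. The inner product of this sum with $\beta_0$ has a normal limit with variance $\mathrm{var}(U^2)$, which is positive because $U$ has a density. Theorem 2 is therefore a corrected version of their Theorem 3 under modified conditions, and we do not claim that result as printed.

## 3. Kernel principal weighted support vector machine

Under (2), the linear predictor is replaced by a function $\psi$ from a Hilbert space $\mathcal H$, and the criterion becomes

$$\Lambda_\pi(\alpha,\psi)=\mathrm{var}\{\psi(X)\}+\lambda E\big[w_\pi(Y)\,|1-Y\{\alpha+\psi(X)-E\psi(X)\}|_+\big]. \tag{6}$$

Write $P_X$ for the law of $X$. The calculation that proves Theorem 1 also gives the next result.

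**THEOREM 3.** *Let (2) hold and let $\mathcal H$ be dense in $L_2(P_X)$. For each $\pi\in(0,1)$, every minimizer $(\alpha,\psi)$ of (6) over $\mathbb R\times\mathcal H$ satisfies $\psi(X)=E\{\psi(X)\mid\phi(X)\}$ almost surely.*

This gives Theorem 5 of Shin et al. (2017), with the identity as their one-to-one transformation. Measurability with respect to $\sigma\{\phi(X)\}$ is understood up to null sets, as in Definition 1 of Li et al. (2011). Continuity of the embedding of $\mathcal H$ in $L_2(P_X)$ is not needed.

## 4. Discussion

The proof of Theorem 1 is quantitative. It shows that replacing any $\beta$ by its projection onto $\mathcal S_{Y|X}$, in the inner product defined by $\Sigma$, lowers the criterion by at least the squared distance moved. Hence any point within $\epsilon$ of the minimum of (4) has its slope within $\epsilon^{1/2}$ of the central subspace in that metric.

Like the original theorems, Theorems 1 and 3 assert only unbiasedness. Whether the solutions for different $\pi$ recover the whole reduction is a separate question.

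## Appendix

Throughout, $w=w_\pi(Y)$.

### *Proof of Theorem* 1

By (1) and then linearity,

$$E(\beta^{\mathrm T}X\mid B^{\mathrm T}X,Y)=E(\beta^{\mathrm T}X\mid B^{\mathrm T}X)=b^{\mathrm T}X$$

for some $b\in\mathrm{span}(B)$; there is no constant term because $E(X)=0$. The residual $R=(\beta-b)^{\mathrm T}X$ is thus orthogonal to every square-integrable function of $(B^{\mathrm T}X,Y)$. With $m=1-Y(\alpha+b^{\mathrm T}X)$, inequality (3) gives

$$\begin{aligned}\Lambda_\pi(\alpha,\beta)-\Lambda_\pi(\alpha,b)&=E\{R^2+2R\,b^{\mathrm T}X+\lambda w(|m-YR|_+-|m|_+)\}\\&\geqslant E(R^2)+E[R\{2b^{\mathrm T}X-\lambda wY I(m>0)\}]=E(R^2).\end{aligned}\tag{A1}$$

At a minimizer the left-hand side is at most zero. Hence $(\beta-b)^{\mathrm T}\Sigma(\beta-b)=E(R^2)=0$, and $\beta=b\in\mathcal S_{Y|X}$. ∎

### *Proof of Theorem* 2

Convexity proofs of such representations usually pass through uniform convergence on compact sets (Pollard, 1991; Hjort & Pollard, 1993; Koo et al., 2008). We instead test a subgradient inequality at one point, in the manner of Minty (1962), and round that point to a grid, a device due to Le Cam.

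*Step* 1: *the inequality.* The vector $\tilde\theta=(\hat\alpha-\hat\beta^{\mathrm T}\hat\mu,\hat\beta^{\mathrm T})^{\mathrm T}$ minimizes the function $C_n(\theta)$ obtained by deleting $\hat\mu$ from (5). Put

$$g_n(\theta)=2\,\mathrm{diag}(0,\hat\Sigma)\theta-\frac\lambda n\sum_{i=1}^n w_\pi(Y_i)Y_i\tilde X_i\,I(Y_i\theta^{\mathrm T}\tilde X_i<1).$$

By (3) and the nonnegative definiteness of $\hat\Sigma$, we have $0\geqslant C_n(\tilde\theta)-C_n(\theta)\geqslant(\tilde\theta-\theta)^{\mathrm T}g_n(\theta)$ for every $\theta$. With $\hat h=n^{1/2}(\tilde\theta-\theta_0)$ and $G_n(h)=n^{1/2}g_n(\theta_0+n^{-1/2}h)$, this reads

$$(\hat h-h)^{\mathrm T}G_n(h)\leqslant0\qquad(h\in\mathbb R^{p+1}). \tag{A2}$$

Since $U$ has a density, dominated convergence shows that (4) is differentiable at $\theta_0$ with gradient $E\{D(Z)\}$, which must vanish. As $D(Z)$ is square-integrable,

$$G_n(0)=n^{-1/2}\sum_{i=1}^nD(Z_i)+2n^{1/2}\mathrm{diag}(0,\hat\Sigma-\Sigma)\theta_0=O_{\mathrm p}(1). \tag{A3}$$

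*Step* 2: *expansion at a fixed point.* Call $h=(a,\delta^{\mathrm T})^{\mathrm T}$ admissible if $\delta\notin\mathrm{span}(\beta_0)$. Such vectors are dense because $p\geqslant2$. Fix one, and put $V=\delta^{\mathrm T}X$ and $W=h^{\mathrm T}\tilde X=a+V$.

Both $K_y(u)h$ and $E\{Wq(u)\mid Y=y\}$ are densities of the vector measure $A\mapsto E\{W\tilde XI(U\in A)\mid Y=y\}$. The second is continuous by Assumptions 1 and 2. Letting $h$ run through an admissible basis shows that $K_y$ has a continuous version, for which the two densities agree everywhere. This version is nonnegative definite, so the nonsingular matrix $H$ is positive definite.

Let $\epsilon=n^{-1/2}$. Checking the cases $Y=\pm1$, and noting that ties have probability zero by Assumption 1, we find that almost surely

$$G_n(h)-G_n(0)=2\,\mathrm{diag}(0,\hat\Sigma)h+\lambda\epsilon\sum_{i=1}^n\zeta_i,$$

where the $\zeta_i$ are independent copies of

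$$\zeta=w\tilde X\{I(U<Y-\alpha_0)-I(U<Y-\alpha_0-\epsilon W)\}.$$

The covariance matrix of $\epsilon\sum_i\zeta_i$ has trace at most $E(\|\zeta\|^2)$, which tends to zero by dominated convergence. By Assumptions 1 and 2, its mean is

$$E\Big\{\frac w\epsilon\int_{Y-\alpha_0-\epsilon W}^{Y-\alpha_0}q(u)\,\mathrm du\Big\}\to E\{wWq(Y-\alpha_0)\}=\sum_{y=\pm1}\mathrm{pr}(Y=y)w_\pi(y)K_y(y-\alpha_0)h.$$

Hence $e_n(h)=H^{-1}\{G_n(h)-G_n(0)\}-h$ is $o_{\mathrm p}(1)$ for each admissible $h$.

*Step* 3: *the test point.* Use the inner product $\langle x,z\rangle=x^{\mathrm T}Hz$ and its norm $\|\cdot\|_H$. Put $h^*=-H^{-1}G_n(0)$, and write $\hat h-h^*=rv$ with $r\geqslant0$ and $\|v\|_H=1$.

Fix $\eta>0$. Choose a nonrandom set $N$ of admissible vectors that has finitely many points in each ball and comes within $\eta$ of every point. Let $h_n=h^*+3\eta v+d$ be a point of $N$ with $\|d\|_H\leqslant\eta$. By (A3), $h_n=O_{\mathrm p}(1)$, so with probability arbitrarily close to one it lies in a fixed finite subset of $N$. Therefore $e=e_n(h_n)=o_{\mathrm p}(1)$.

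When $\|e\|_H\leqslant\eta$ and $r\geqslant3\eta$, inequality (A2) at $h_n$ gives

$$0\geqslant\langle(r-3\eta)v-d,\;3\eta v+d+e\rangle\geqslant(r-3\eta)\eta-5\eta^2.$$

Thus $\mathrm{pr}(r>8\eta)\to0$ for every $\eta>0$, that is, $\hat h=h^*+o_{\mathrm p}(1)$. In particular $\hat\beta\to\beta_0$ in probability, so $n^{1/2}\hat\beta^{\mathrm T}\hat\mu=n^{1/2}\beta_0^{\mathrm T}\hat\mu+o_{\mathrm p}(1)$. Adding this term back to the intercept and substituting (A3) completes the proof. ∎

### *Proof of Theorem* 3

The hinge is Lipschitz, so (6) is continuous in $\psi$ on $L_2(P_X)$. By density, $(\alpha,\psi)$ also minimizes it over $\mathbb R\times L_2(P_X)$.

Put $\psi^*(X)=E\{\psi(X)\mid\phi(X)\}$, which is square-integrable and has the same mean as $\psi(X)$. By (2), $R=\psi(X)-\psi^*(X)$ is orthogonal to every square-integrable function of $\{\phi(X),Y\}$. Calculation (A1), with $\psi^*(X)-E\psi(X)$ in place of $b^{\mathrm T}X$, gives

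$$0\geqslant\Lambda_\pi(\alpha,\psi)-\Lambda_\pi(\alpha,\psi^*)\geqslant E(R^2).$$

Hence $R=0$ almost surely. ∎
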